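# A Short Proof of the Oracle Property of the Propagation-Separation Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polzehl and Spokoiny (2006) showed that their propagation-separation procedure attains the accuracy of the best locally homogeneous neighborhood, and hence the optimal adaptive rate for Lipschitz functions. We give a short, self-contained proof, with constants no worse than theirs. The idea is to compare each estimate with the *interval of values* that the model function takes in the current neighborhood. The divergence from this interval contains no bias and obeys the same exponential bound as in a parametric model. One induction on one inequality then covers both constant and varying parameters. If the statistical kernel equals one near zero, the proof also dispenses with the assumption that the adaptive weights are independent of the data.

*Keywords:* adaptive weights, local likelihood, exponential family, propagation, oracle inequality, monotone likelihood ratio

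*AMS Subject Classification:* 62G05; Secondary: 62G08, 62G20

## 1 Introduction

The *propagation-separation* (PS) procedure of Polzehl and Spokoiny (2006), cited below as PS2006, estimates a function by weighted averages over growing neighborhoods. Each set of weights is computed from the preceding estimates. The main theorem of that paper is an "oracle" result. While the function is nearly constant on the neighborhoods, the estimates are as accurate as nonadaptive averages ("propagation", Corollaries 5.3 and 5.5 there). Later steps preserve this accuracy (Theorem 5.7). The final estimate of a Lipschitz function on $\mathbb R^d$ therefore has the rate $(\log n/n)^{1/(2+d)}$ (Theorem 5.8). We prove all these statements. The separation result, Theorem 5.9 of PS2006, plays no role in them and is not treated here.

To our knowledge, the original proof is the only one for the full procedure. Belomestny and Spokoiny (2007) prove an oracle inequality for a relative of the method with nonadaptive weights. Becker and Mathé (2013) and Becker (2013) keep the adaptive weights and omit the memory step. They avoid the independence assumption of PS2006 by imposing a propagation condition on the threshold, calibrated by simulation, and they reuse its auxiliary inequalities.

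The original proof centers each local average at its conditional mean. This calls for an exponential bound for observations with unequal parameters, which takes up Section 6 of PS2006 and loses a factor $1+\alpha$ in the exponent. The bias is added through a quasi-triangle inequality, and three conditions are carried through an induction. The homogeneous case, which has better constants, needs an induction of its own.

We measure the error from the smallest interval containing all parameter values in the neighborhood. This simplifies the argument in three ways.

- A deviation beyond an endpoint is controlled by a likelihood ratio against that endpoint. The inhomogeneous bound, its two lemmas and the constant $\alpha$ are not needed.
- The intervals grow with the neighborhoods, so no bias term enters the recursion for the error. The induction hypothesis is a single inequality.
- Under homogeneity the interval is a point. That case follows, with its better constants, by substitution.

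The induction over the steps, the use of convexity and of a geometric series for the memory step, and the choice of the oracle bandwidth come from PS2006. The exponential bound combines the method of Chernoff (1952) with a classical property of monotone likelihood ratios; see Lehmann and Romano (2005, Section 3.4) and Grünwald and Koolen (2025). Each of these arguments is given in full.

Section 2 sets up the model and states the exponential bound. Section 3 recalls the procedure. Section 4 proves the propagation, oracle and rate results, and Section 5 proves the exponential bound.

## 2 Local likelihood estimation

Let $X_1,\dots,X_n\in\mathbb R^d$, $n\ge2$, be fixed design points. The observations $Y_i$ are independent with laws $P_{\theta_i}$, where $\theta_i=\theta(X_i)\in\Theta$. The laws form an exponential family parametrized by its mean:

$$p(y,\theta)=p(y)e^{yC(\theta)-B(\theta)},\qquad \boldsymbol E_\theta Y=\theta .$$

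In this parametrization $B'(\theta)=\theta C'(\theta)$, and the Fisher information is $I=C'$. We assume throughout:

**(A1)** $\Theta$ is a closed interval, $B$ and $C$ are continuously differentiable, and $0<I(u)\le\varkappa^2I(v)$ for some $\varkappa\ge1$ and all $u,v\in\Theta$.

The Kullback-Leibler divergence is

$$\mathcal K(u,v)=u\{C(u)-C(v)\}-\{B(u)-B(v)\}=\int_v^u(u-t)I(t)\,dt .$$

Multiplying the observations and their means by a positive constant changes neither the divergences nor the weights of the procedure. We choose the scale so that $\sup_\Theta I=2$. The integral formula then gives

$$\varkappa^{-1}|u-v|\le\mathcal K^{1/2}(u,v)\le|u-v|,\qquad u,v\in\Theta. \tag{2.1}$$

For weights $W=(w_j)$ in $[0,1]$, not all zero, put $N=\sum_jw_j$ and $S=\sum_jw_jY_j$. The local log-likelihood $\sum_jw_j\log p(Y_j,\theta)$ has derivative $(S-N\theta)I(\theta)$. Its maximizer $\widetilde\theta(W)$ over $\Theta$ is thus the point of $\Theta$ nearest to $S/N$.

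**Remark 2.1.** PS2006 define the estimate by optimizing over $\Theta$, write it as $S/N$, and treat it as an element of $\Theta$. We make the projection explicit, as do Becker and Mathé (2013). It has no effect when $S/N\in\Theta$. In Gaussian regression one may take $\Theta=\mathbb R$.

For an interval $J=[\theta_-,\theta_+]\subseteq\Theta$, let $u_J$ be the point of $J$ nearest to $u$, and define

$$\mathcal K(u,J)=\mathcal K(u,u_J).$$

By the integral formula, enlarging $J$ can only decrease this quantity. It is convex in $u$, because its derivative $C(u)-C(u_J)$ is nondecreasing.

**Theorem 2.1.** *Let the weights $W$ be deterministic, and let $\theta_j\in J$ whenever $w_j>0$. Then*

$$\boldsymbol P\bigl(N\mathcal K(\widetilde\theta(W),J)>z\bigr)\le2e^{-z},\qquad z>0 .$$

The proof is in Section 5. When $J$ is a point, this is Theorem 2.1 of PS2006.

## 3 The propagation-separation procedure

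Let $K_{\rm loc},K_{\rm st},K_{\rm me}:[0,\infty)\to[0,1]$ be nonincreasing and positive at zero, with $K_{\rm loc}$ and $K_{\rm me}$ supported in $[0,1]$. Fix bandwidths $h^{(l)}=a^lh^{(0)}$, $0\le l\le k^*$, with $a>1$, and thresholds $\lambda=C_\lambda\log n$ and $\tau=C_\tau\log n$. Let $U_i^{(l)}$ be the set of design points within distance $h^{(l)}$ of $X_i$. The nonadaptive weights and their sums are

$$\overline w_{ij}^{(l)}=K_{\rm loc}\bigl(|X_i-X_j|^2/|h^{(l)}|^2\bigr),\qquad \overline N_i^{(l)}=\sum_j\overline w_{ij}^{(l)} .$$

For the adaptive weights $W_i^{(l)}=(w_{ij}^{(l)})_j$ defined next, write $\widetilde N_i^{(l)}=\sum_jw_{ij}^{(l)}$ and $\widetilde\theta_i^{(l)}=\widetilde\theta(W_i^{(l)})$.

**1. Initialization.** Set $w_{ij}^{(0)}=\overline w_{ij}^{(0)}$, $\widehat\theta_i^{(0)}=\widetilde\theta_i^{(0)}$ and $N_i^{(0)}=\overline N_i^{(0)}$.

**2. Iteration.** For $l=1,\dots,k^*$, compute the adaptive weights and the memory coefficients

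$$
\begin{aligned}
w_{ij}^{(l)}&=\overline w_{ij}^{(l)}K_{\rm st}(\boldsymbol s_{ij}^{(l)}),&
\boldsymbol s_{ij}^{(l)}&=\lambda^{-1}N_i^{(l-1)}\mathcal K(\widehat\theta_i^{(l-1)},\widehat\theta_j^{(l-1)}),\\
\eta_i&=K_{\rm me}(\boldsymbol m_i^{(l)}),&
\boldsymbol m_i^{(l)}&=\tau^{-1}\overline N_i^{(l)}\mathcal K(\widetilde\theta_i^{(l)},\widehat\theta_i^{(l-1)}),
\end{aligned}
$$

and update

$$\widehat\theta_i^{(l)}=\eta_i\widetilde\theta_i^{(l)}+(1-\eta_i)\widehat\theta_i^{(l-1)},\qquad N_i^{(l)}=\eta_i\widetilde N_i^{(l)}+(1-\eta_i)N_i^{(l-1)} .$$

**3. Output.** The final estimate is $\widehat\theta_i=\widehat\theta_i^{(k^*)}$.

This is the version analyzed in Section 5 of PS2006, where the minimal memory effect $\eta_0$ is zero. Since $\overline N_i^{(l)}$ is nondecreasing in $l$, we always have $N_i^{(l)}\le\overline N_i^{(l)}$.

## 4 Properties of the PS estimate

### 4.1 Propagation under local homogeneity

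Fix $0\le k\le k^*$ and sets of design points $\mathcal U^{(0)},\dots,\mathcal U^{(k)}$ such that $U_i^{(l)}\subseteq\mathcal U^{(l-1)}$ whenever $l\ge1$ and $X_i\in\mathcal U^{(l)}$. Put

$$\varepsilon_i^{(l)}=\bigl(\log n/\overline N_i^{(l)}\bigr)^{1/2}.$$

We use the conditions of PS2006, with the same labels.

**(A2)** There are constants $2/3\le\nu_1\le\nu<1$ such that $\nu_1\le\overline N_i^{(l-1)}/\overline N_i^{(l)}\le\nu$ for all $i$ and $1\le l\le k$.

**(A3)** $\varepsilon_j^{(l)}\le\omega^{(l)}\varepsilon_i^{(l)}$ for all $i$, all $X_j\in U_i^{(l)}$ and $1\le l\le k$.

**(A4)** $\mathcal K^{1/2}(\theta_j,\theta_i)\le\delta_i^{(l)}\varepsilon_i^{(l)}$ for $X_i\in\mathcal U^{(l)}$, $X_j\in U_i^{(l)}$ and $0\le l\le k$.

Let $\rho>0$ satisfy $K_{\rm st}(\rho)\ge\nu$ and $K_{\rm me}(\rho)\ge\nu$. We need *one* of the following two conditions. The first is assumed in PS2006.

**(S0)** At each step $l\le k$, the weights $w_{ij}^{(l)}$ are independent of the sample that they average.

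**(S1)** $K_{\rm st}=1$ on $[0,\rho]$.

Let $J_i^{(l)}$ be the smallest interval containing all $\theta_j$ with $X_j\in U_i^{(l)}$.

**Theorem 4.1.** *Assume A1–A4 and either S0 or S1. Suppose that, for all $X_i\in\mathcal U^{(l)}$,*

$$\sqrt{\mu/2}\ge\varkappa\bigl(\sqrt{2/\nu}+\delta_i^{(l)}\bigr),\qquad 0\le l\le k, \tag{4.1}$$

$$\rho C_\tau\ge3\mu\nu/\nu_1,\qquad \rho C_\lambda\ge\nu\bigl(\varkappa\delta_i^{(l)}+\sqrt\mu\,(1+\omega^{(l)})\bigr)^2,\qquad 1\le l\le k. \tag{4.2}$$

*Then, with probability at least $1-2(k+1)/n$, for all $l\le k$, all $X_i\in\mathcal U^{(l)}$ and all $j$,*

$$\overline N_i^{(l)}\mathcal K(\widehat\theta_i^{(l)},J_i^{(l)})\le4\log n,\qquad
|\widehat\theta_i^{(l)}-\theta_i|\le\sqrt\mu\,\varepsilon_i^{(l)},\qquad
w_{ij}^{(l)}\ge\nu\overline w_{ij}^{(l)}. \tag{4.3}$$

*In particular, $\overline N_i^{(l)}\mathcal K(\widehat\theta_i^{(l)},\theta_i)\le\mu\log n$.*

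**Proof.** For every $i$ and $l\le k$, apply Theorem 2.1 with $J=J_i^{(l)}$ and $z=2\log n$. Under S0 apply it to the weights $W_i^{(l)}$, conditionally on their values. Under S1 apply it to the nonadaptive weights. All these bounds hold on an event of probability at least $1-2(k+1)/n$. We argue deterministically on this event.

Introduce the convex loss

$$R_i^{(l)}(u)=\frac{\nu\,\overline N_i^{(l)}\,\mathcal K(u,J_i^{(l)})}{4\log n}.$$

Let $X_i\in\mathcal U^{(l)}$. By A4 and (2.1), all of $J_i^{(l)}$ lies within $\varkappa\delta_i^{(l)}\varepsilon_i^{(l)}$ of $\theta_i$. Hence (2.1) and (4.1) show that, for $r\ge1/2$,

$$R_i^{(l)}(u)\le r\quad\Longrightarrow\quad|u-\theta_i|\le\varkappa\bigl(2\sqrt{r/\nu}+\delta_i^{(l)}\bigr)\varepsilon_i^{(l)}\le\sqrt{r\mu}\;\varepsilon_i^{(l)} . \tag{4.4}$$

We prove by induction that

$$R_i^{(l)}(\widehat\theta_i^{(l)})\le2/3,\qquad X_i\in\mathcal U^{(l)}. \tag{4.5}$$

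For $l=0$ the weights are nonadaptive, so the loss is at most $\nu/2$. Now let $l\ge1$ and $X_i\in\mathcal U^{(l)}$.

*The previous estimate.* Since $J_i^{(l-1)}\subseteq J_i^{(l)}$ and $\overline N_i^{(l)}\le\frac32\overline N_i^{(l-1)}$, the induction hypothesis gives $R_i^{(l)}(\widehat\theta_i^{(l-1)})\le1$.

*The new average.* Every $X_j\in U_i^{(l)}$, including $X_i$, belongs to $\mathcal U^{(l-1)}$. By (4.4) and (4.5) at step $l-1$,

$$|\widehat\theta_j^{(l-1)}-\theta_j|\le\sqrt{2\mu/3}\;\varepsilon_j^{(l-1)}\le\sqrt\mu\,\varepsilon_j^{(l)} .$$

As $N_i^{(l-1)}\le\nu\overline N_i^{(l)}$, the triangle inequality with (2.1), A3, A4 and (4.2) yields

$$\lambda\boldsymbol s_{ij}^{(l)}\le\nu\overline N_i^{(l)}\bigl|\widehat\theta_i^{(l-1)}-\widehat\theta_j^{(l-1)}\bigr|^2\le\nu\bigl(\sqrt\mu+\varkappa\delta_i^{(l)}+\sqrt\mu\,\omega^{(l)}\bigr)^2\log n\le\rho\lambda .$$

Thus $w_{ij}^{(l)}\ge\nu\overline w_{ij}^{(l)}$ for all $j$, and under S1 even $w_{ij}^{(l)}=\overline w_{ij}^{(l)}$. In both cases $W_i^{(l)}$ is the weight vector to which Theorem 2.1 was applied, and $\widetilde N_i^{(l)}\ge\nu\overline N_i^{(l)}$. Therefore $R_i^{(l)}(\widetilde\theta_i^{(l)})\le1/2$.

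*Their mixture.* By (4.4) with $r=1$ and $r=1/2$,

$$\tau\boldsymbol m_i^{(l)}\le\overline N_i^{(l)}\bigl|\widetilde\theta_i^{(l)}-\widehat\theta_i^{(l-1)}\bigr|^2\le\bigl(1+\sqrt{1/2}\bigr)^2\mu\log n\le3\mu\log n\le\rho\tau .$$

Hence $\eta_i\ge\nu\ge2/3$, and convexity gives

$$R_i^{(l)}(\widehat\theta_i^{(l)})\le\eta_i/2+(1-\eta_i)\le2/3 .$$

This proves (4.5). The first bound in (4.3) follows because $8/(3\nu)\le4$, and the second follows from (4.4). The third was obtained along the way. □

**Remark 4.1.** The hypotheses (5.6) and (5.7) of PS2006 imply ours. Their (5.6) is (4.1) with $2/\nu$ replaced by $2(1+\alpha)/\nu$, where $\alpha\ge0$. With $A=\sqrt\mu(1+\omega^{(l)})$ and $\delta=\delta_i^{(l)}$, their (5.7) reads

$$\rho C_\tau\ge3\mu\varkappa^2/\nu_1,\qquad\rho C_\lambda\ge\varkappa(\delta+A)^2 .$$

This implies (4.2), since $A\ge\varkappa\delta$ by (4.1) and so

$$\varkappa(\delta+A)^2-(\varkappa\delta+A)^2=(\varkappa-1)(A^2-\varkappa\delta^2)\ge0 .$$

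**Remark 4.2.** Corollaries 5.3 and 5.5 of PS2006 state the failure probability as $2k/n$, without a term for the initial step. Theorem 4.1 also holds with this value if $k\ge1$ and $n\ge4$. The rate result below does not need this refinement.

To obtain it, use $z=\frac52\log n$ at steps 0 and 1. Together they then fail with probability at most $4n^{-3/2}\le2/n$. At step 0 the loss is at most $5\nu/8<2/3$. At step 1 the new average has loss at most $5/8$, and the previous estimate has loss at most $r=5\nu/(8\nu_1)\ge5/8$. By (4.4), $\tau\boldsymbol m_i^{(1)}\le4r\mu\log n\le\rho\tau$, so $\eta_i\ge\nu$. The mixture has loss at most

$$\tfrac58\nu+(1-\nu)r\le\tfrac5{16}\,\nu(5-3\nu)\le\tfrac{125}{192}<\tfrac23 .$$

The later steps are unchanged.

**Remark 4.3.** Theorems 5.1 and 5.4 of PS2006 are the two induction steps of the original argument, and (4.5) takes the place of both. They also record the bound $N_i^{(l)}\ge\overline N_i^{(l)}/2$. We do not use it, but it follows inductively on the same event from

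$$N_i^{(l)}\ge\{\eta_i\nu+(1-\eta_i)/3\}\,\overline N_i^{(l)}\ge\tfrac59\overline N_i^{(l)}.$$

**Remark 4.4.** If one sample is used throughout, S0 forces the weights to be almost surely constant, since they are functions of that sample. The proof does not exploit this. It applies unchanged when each step averages a new independent sample, in the spirit of the splitting suggested in PS2006.

Under S1 the theorem applies to the actual one-sample algorithm. Kernels of this shape are already in use: for the statistical penalty in Becker and Mathé (2013), and for aggregation in Belomestny and Spokoiny (2007).

### 4.2 Propagation under homogeneity

**Corollary 4.2.** *Let $\theta(\cdot)\equiv\theta$. Assume A1–A3, either S0 or S1, and*

$$\rho C_\tau\ge12\varkappa^2/\nu_1,\qquad\rho C_\lambda\ge4\varkappa^2(1+\omega^{(l)})^2,\qquad1\le l\le k .$$

*Then $\overline N_i^{(l)}\mathcal K(\widehat\theta_i^{(l)},\theta)\le4\log n$ and $w_{ij}^{(l)}\ge\nu\overline w_{ij}^{(l)}$ for all $i,j$ and $l\le k$, with the probability given in Theorem 4.1 and Remark 4.2.*

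**Proof.** Let every $\mathcal U^{(l)}$ be the whole design, and take $\delta_i^{(l)}=0$ and $\mu=4\varkappa^2/\nu$. Then (4.1) and (4.2) hold, and $J_i^{(l)}=\{\theta\}$ in (4.3). □

These are the thresholds and the accuracy of Theorem 5.1 and Corollary 5.3 of PS2006, with the smallest constant allowed there. If $k=k^*$ and $\overline N_i^{(k^*)}$ is of order $n$, the final error is of order $(\log n/n)^{1/2}$.

### 4.3 Stability and the oracle property

**Theorem 4.3.** *Assume the conditions of Theorem 4.1, with A2 valid for all $l\le k^*$. Put $c_1=\varkappa^2\nu(1-\sqrt\nu)^{-2}$ and $c_2=(\sqrt\mu+\sqrt{c_1C_\tau})^2$. On the event where (4.3) holds, the final estimate satisfies*

$$\overline N_i^{(k)}\mathcal K(\widehat\theta_i,\theta_i)\le c_2\log n,\qquad X_i\in\mathcal U^{(k)} .$$

**Proof.** At a step $l>k$, the estimate moves only if $\boldsymbol m_i^{(l)}\le1$, and then by at most $|\widetilde\theta_i^{(l)}-\widehat\theta_i^{(l-1)}|$. So (2.1) and A2 give

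$$|\widehat\theta_i^{(l)}-\widehat\theta_i^{(l-1)}|\le\varkappa\sqrt{C_\tau}\,\varepsilon_i^{(l)}\le\varkappa\sqrt{C_\tau}\,\nu^{(l-k)/2}\varepsilon_i^{(k)} .$$

Summing over $l>k$, we obtain for every sample and every $i$

$$|\widehat\theta_i-\widehat\theta_i^{(k)}|\le\sqrt{c_1C_\tau}\;\varepsilon_i^{(k)}. \tag{4.6}$$

Add the second bound in (4.3) and apply (2.1). □

The constant in PS2006 is $\varkappa^2c_2$. Their Theorem 5.7, which likewise requires A2 at all steps, starts from the hypothesis $\overline N_i^{(k)}\mathcal K(\widehat\theta_i^{(k)},\theta_i)\le\mu\log n$. It follows from (4.6) in the same way, because this hypothesis gives $|\widehat\theta_i^{(k)}-\theta_i|\le\varkappa\sqrt\mu\,\varepsilon_i^{(k)}$.

### 4.4 Rate of estimation for a smooth function

Fix a design point $X_i$ and a step $1\le k\le k^*$. Let $\mathcal B$ be the ball of radius $h^{(1)}+\dots+h^{(k)}$ around $X_i$.

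**(A4s)** $\mathcal K^{1/2}(\theta_{j'},\theta_j)\le Lh^{(k)}$ whenever $X_j,X_{j'}\in\mathcal B$ and $|X_j-X_{j'}|\le h^{(k)}$.

**(A5)** $0<\nu_2\le\overline N_j^{(k)}/(n|h^{(k)}|^d)\le\nu_3$ for all $X_j\in\mathcal B$.

By Remark 4.1, the next result contains Theorem 5.8 of PS2006.

**Theorem 4.4.** *Let $\delta>0$ and $h^{(k)}=c\,(L^2n/\log n)^{-1/(2+d)}$, where $\nu_3c^{2+d}\le\delta^2$. Assume A1, A2 for all $l\le k^*$, A3, A4s, A5, and either S0 or S1. Let (4.1) and (4.2) hold with $\delta$ in place of $\delta_i^{(l)}$. Then*

$$\boldsymbol P\Bigl(\mathcal K^{1/2}(\widehat\theta_i,\theta_i)>C_1L^{d/(2+d)}(\log n/n)^{1/(2+d)}\Bigr)\le2k/n\le2k^*/n,$$

*where $C_1^2=c_2/(\nu_1\nu_2c^d)$.*

**Proof.** We apply Theorem 4.3 with $k-1$ in place of $k$. For $l\le k-1$, let $\mathcal U^{(l)}$ consist of the design points within distance $\sum_{l<m<k}h^{(m)}$ of $X_i$. These sets satisfy the required inclusions.

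If $X_j\in\mathcal U^{(l)}$ and $X_{j'}\in U_j^{(l)}$, both points lie within $h^{(0)}+\dots+h^{(k-1)}$ of $X_i$, and hence in $\mathcal B$. Therefore

$$\overline N_j^{(l)}\mathcal K(\theta_{j'},\theta_j)\le\nu_3nL^2|h^{(k)}|^{2+d}=\nu_3c^{2+d}\log n\le\delta^2\log n,$$

which is A4. With probability at least $1-2k/n$ we conclude that

$$\mathcal K(\widehat\theta_i,\theta_i)\le\frac{c_2\log n}{\overline N_i^{(k-1)}}\le\frac{c_2\log n}{\nu_1\nu_2\,n|h^{(k)}|^d}=C_1^2L^{2d/(2+d)}\Bigl(\frac{\log n}n\Bigr)^{2/(2+d)}.\qquad\square$$

## 5 An exponential bound for exponential families

**Proof of Theorem 2.1.** Write $\widetilde\theta=\widetilde\theta(W)$ and fix $u\in\Theta$ with $u>\theta_+$. The likelihood ratio $f=p(\cdot,u)/p(\cdot,\theta_+)$ is increasing. For $\theta_j\le\theta_+$, the ratio $g=p(\cdot,\theta_j)/p(\cdot,\theta_+)$ is nonincreasing. Hence, for all $y,y'$,

$$f(y)g(y)+f(y')g(y')\le f(y)g(y')+f(y')g(y).$$

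Integrating both variables with respect to $P_{\theta_+}$ gives

$$\boldsymbol Ef(Y_j)=\boldsymbol E_{\theta_+}(fg)\le\boldsymbol E_{\theta_+}f\cdot\boldsymbol E_{\theta_+}g=1 .$$

Since $w_j\in[0,1]$, Jensen's inequality and independence show that $\Lambda=\prod_jf(Y_j)^{w_j}$ has expectation at most one. If $\widetilde\theta\ge u$, then $S\ge Nu$, and so

$$\log\Lambda=S\{C(u)-C(\theta_+)\}-N\{B(u)-B(\theta_+)\}\ge N\mathcal K(u,\theta_+).$$

By Markov's inequality, $\boldsymbol P(\widetilde\theta\ge u)\le e^{-N\mathcal K(u,\theta_+)}$.

The function $\mathcal K(\cdot,\theta_+)$ is continuous and increases from zero to the right of $\theta_+$. The event $\{\widetilde\theta>\theta_+,\ N\mathcal K(\widetilde\theta,J)>z\}$ is therefore either empty or contained in $\{\widetilde\theta\ge u\}$ for some $u\in\Theta$ with $u>\theta_+$ and $N\mathcal K(u,\theta_+)=z$. Its probability is at most $e^{-z}$.

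Replacing the observations by their negatives gives the same bound to the left of $\theta_-$. On $J$ the divergence vanishes. □

## 6 Conclusion and outlook

The propagation, oracle and rate results of PS2006 follow from one likelihood ratio bound and the single induction hypothesis (4.5). The first inequality in (4.3) says somewhat more than the original result. During propagation, the divergence of the estimate from the local range of $\theta(\cdot)$ obeys the same bound as in a homogeneous model.

For statistical kernels equal to one near zero, no independence between weights and data is needed. For other kernels, such as the truncated exponential proposed in PS2006, the proof still uses S0, as the original does. We leave open whether it can be removed in that case.
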